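# Fast Multiplicative Rates for p-norm Multi Kernel Learning, for Every p in [1,2]

Claude

*Autonomous unpublished manuscript*

## Abstract

The OBSCURE algorithm of Orabona, Jie and Caputo solves multiclass $p$-norm Multi Kernel Learning (MKL) at a rate of order $qF^{2/q}/(\lambda T)$. Here $F$ is the number of kernels, $\lambda$ is the regularization parameter and $1/p+1/q=1$. This bound and its later accelerated versions diverge when $p\to1$ and when $\lambda\to0$.

We present an algorithm with the same worst-case cost per step, amortized over the run. Suppose that the kernels are bounded by one, that there are $N$ examples and one hyperplane per class, and that a point with objective value at most $V\le1$ is known. For every $1\le p\le2$, with high probability and up to logarithmic factors, the error after $T$ steps is at most

$$\frac{F^{2/q}V^2}{\lambda}\,\min\Big\{\frac1T,\ \frac{N+q}{T^2}\Big\}.$$

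We prove that 1) the $1/T$ rate holds even for $p=1$, with no dependence on $N$; 2) a doubling scheme replaces $V$ by the optimal value, which gives a multiplicative guarantee; 3) for $T\le N/2$ and $\lambda F^{-2/q}\le V\le1/8$, the rate is optimal up to a logarithm among predictors supported on $T$ examples.

## 1. Introduction

Visual categories are rarely described well by a single cue. A standard remedy is to attach a kernel to each cue and to learn the classifier together with the weights of the kernels. In $p$-norm MKL, an exponent $p\in[1,2]$ moves the solution from a sparse selection of kernels to their plain sum. Training is the bottleneck of this approach, so its convergence rate matters.

Orabona, Jie and Caputo [18] proved such a rate for their two-stage algorithm OBSCURE. Let $f$ be the objective, and let $\lambda R^2/2$ be its value at the end of the first stage. Their Theorem 1 states that, for $1<p\le2$ and with probability $1-\delta$, the error after $T$ steps of the second stage is at most

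$$\frac{c\sqrt{q(1+\log T)}}{\delta}\min\Big\{\frac{c\sqrt{q(1+\log T)}}{\lambda T},\ \frac{4R}{\sqrt T}\Big\},\tag{1}$$

where $c$ is of order $F^{1/q}+\lambda R$. With $N$ examples and $M$ classes, a step costs $O(NFM)$.

This bound is weakest where the method is used. The experiments in [18] take $p$ as small as $1.01$, that is $q=101$, and $\lambda\le1/N$. Moreover, on separable data the optimal value $f^*$ is $O(\lambda)$, so the error one needs shrinks just as the first term of (1) grows.

The contribution of this paper is a new algorithm that removes both weaknesses, for kernels bounded by one and one hyperplane per class. Let $V=\min\{1,\lambda R^2/2\}$. Up to logarithms, our rate divides the first term of (1) by $q/V^2$ and the second by $\sqrt q/V$. It depends on $\delta$ only logarithmically, it covers $p=1$, and it improves to $1/T^2$ after about $N+q$ steps. We call the algorithm CLEAR, for Competing LEarners with Adaptive Resampling.

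### 1.1. Convergence Rates with Multiple Kernels

Stronger tools have appeared since [18], and the table below compares their bounds with ours. We write $\kappa=F^{2/q}/\lambda$, omit constants and logarithms, and count steps of cost $O(NFM)$. Some of the cited results are stated for Euclidean norms or scalar losses. We grant them their natural extension to our problem.

| Method | $1<p\le2$ | $p=1$ |
|---|---|---|
| Stochastic mirror descent, dual coordinate ascent [17, 18, 21] | $q\kappa/T$ | $R/\sqrt T$ |
| Accelerated finite-sum methods, $T\ge N$ [2, 16, 21, 22] | $q\kappa N/T^2$ | $R\sqrt N/T$ |
| **CLEAR** | $\kappa V^2\min\{1/T,\ (N+q)/T^2\}$ | $\min\{\kappa V^2/T,\ \kappa V^2N/T^2+VR/T\}$ |

The dual bounds for accelerated coordinate ascent involve the squared Euclidean norm of the dual optimum. This can save one factor $V$, but not two. For sparse MKL, saddle point methods have a $1/T$ rate, but they need a full kernel matrix product per step [24] or pay for the number of blocks [25]. Interior point methods are preferable at very high accuracy, at a cost that is superquadratic in $N$.

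The closest work in spirit is the Stochastic Batch Perceptron [7], which builds on [6, 9]. It exploits the fact that, with kernels, updating all the training scores costs as much as computing one. It obtains a multiplicative guarantee at rate $1/\sqrt T$ for one kernel and two classes. For one kernel and a hard margin, a multiplicative $1/T$ rate is classical [8], and acceleration is known with full passes over the kernel matrix [11]. Faster margin solvers exist when the feature matrix is available [3, 13, 15], which is not the case here. To our knowledge, neither an $N$-independent $1/T$ rate for $p=1$ at this cost per step, nor the accelerated rate with the factor $V^2$, was known.

We borrow several ideas:

- One learner per kernel under a master algorithm appears in [12], and our master uses the polynomial potential [5].
- Optimistic updates come from [20], and their weighted use for acceleration from [23].
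- Sampling from a difference is due to [4], and anchoring to a snapshot follows [1, 2].
- The auxiliary sequence in our concentration argument adapts [17].
- Our final rescaling is analogous to the one in [7, 9].

The main new ingredient is Lemma 1. It shows that the cumulative gain of each kernel dominates the squared norm of its current hyperplane, in spite of the sampling noise. The master can then be driven by exact gains, and the noise is never multiplied by $q$.

Section 2 fixes the problem. Section 3 presents the algorithm and its guarantees, and Section 4 gives the lower bound. All proofs are in the Appendix.

## 2. p-norm Multi Kernel Learning

We first set the notation, and then write the problem as a game.

### 2.1. Definitions

**Notations.** The training set is $\{x_i,y_i\}_{i=1}^N$, with $y_i\in\{1,\dots,M\}$ and $M\ge2$. A bar denotes concatenation over the kernels, as in $\bar w=[w^1,\dots,w^F]$. A norm without subscript is a Hilbert norm, and $|a|_+=\max\{a,0\}$. Kernel evaluations, random draws, arithmetic operations and elementary functions have unit cost.

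**Multi-class classifier.** We use one hyperplane per class:

$$\phi^j(x,y)=[0,\dots,0,\phi'^j(x),0,\dots,0],\tag{2}$$

with the nonzero block in position $y$. We assume throughout that $\|\phi'^j(x_i)\|\le1$.

**Loss function.** Let $I=\{(i,y):y\ne y_i\}$. For $k=(i,y)\in I$ let $\psi^j_k=\phi^j(x_i,y_i)-\phi^j(x_i,y)$, so that $\|\psi_k^j\|\le2$. The loss on example $i$ is $\max_{y\ne y_i}|1-\bar w\cdot\bar\psi_{iy}|_+$.

**Group norm.** The norm $\|\bar w\|_{2,p}$ is the $p$-norm of $[\|w^1\|,\dots,\|w^F\|]$. Its dual is $\|\cdot\|_{2,q}$. For $p=1$ we set $q=\infty$ and $F^{2/q}=1$.

### 2.2. Multi Kernel Learning

The problem of [18] is to minimize

$$f(\bar w)=\frac\lambda2\|\bar w\|_{2,p}^2+\frac1N\sum_{i=1}^N\max_{y\ne y_i}|1-\bar w\cdot\bar\psi_{iy}|_+ .$$

Its minimum satisfies $0<f^*\le f(0)=1$. For $\alpha\in\mathbb R^I$ define

$$\theta^j(\alpha)=\sum_k\alpha_k\psi^j_k,\qquad L(\bar w,\alpha)=\frac\lambda2\|\bar w\|^2_{2,p}+\sum_k\alpha_k(1-\bar w\cdot\bar\psi_k).$$

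Note that $\|\theta^j(\alpha)\|\le2\|\alpha\|_1$. Let $\mathcal A=\{\alpha\ge0:\sum_y\alpha_{iy}\le1/N\text{ for all }i\}$. Then $f(\bar w)=\max_{\alpha\in\mathcal A}L(\bar w,\alpha)$, and for $\alpha\in\mathcal A$,

$$G(\alpha):=\min_{\bar w}L(\bar w,\alpha)=\|\alpha\|_1-\frac1{2\lambda}\|\bar\theta(\alpha)\|_{2,q}^2\le f^*.\tag{3}$$

The algorithm works on the smaller set $\mathcal A_S=\{\alpha\in\mathcal A:\|\alpha\|_1\le S\}$, with the divergence

$$D(\alpha,\alpha')=\sum_k\Big(\alpha_k\log\frac{\alpha_k}{\alpha'_k}-\alpha_k+\alpha'_k\Big).$$

## 3. The CLEAR Algorithm

CLEAR has three kinds of players. A dual player puts weights $\alpha_t$ on the margin constraints. Each kernel proposes a hyperplane $v^j_t$ and earns $h(v^j_t,\theta^j(\alpha_t))$, where

$$h(v,\theta)=v\cdot\theta-\tfrac12\|v\|^2 .$$

A master combines the hyperplanes according to their earnings. Moving a hyperplane towards the dense vector $\theta^j(\alpha_t)$ is too expensive, so the kernels learn from a sampled estimate of it. Their earnings depend only on the training scores, and are computed exactly.

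The inputs are $V\in(0,1]$, $\delta\in(0,1)$ and an integer $T\ge2$. Set

$$\Lambda=\log\frac{8FM}{\delta V},\qquad r=\min\Big\{q,\ \max\Big\{2,\frac{T}{\sqrt{1+\kappa V}}\Big\}\Big\},\qquad H=\min\{T,\ r+N\Lambda\},$$

$$S=2V,\qquad B=16S^2H\Lambda,\qquad \chi=F^{2/r-2/q},\qquad \tau=40\kappa rS,\qquad A_t=\frac{t(t+1)}2 .$$

Then $2\le r\le H$, $\chi\ge1$ and $\Lambda\ge\log16$. There are two modes.

- **Plain mode** ($H=T$). Set $\tilde\alpha_t=0$ and $\tau'=0$, and omit every term multiplied by $\tau'$.
- **Snapshot mode** ($H<T$). Set $\tau'=\kappa S\Lambda$ and split the steps into epochs of length $N$. In the first epoch $\tilde\alpha_t=\alpha_0$. Afterwards $\tilde\alpha_t$ is the mean of the $N$ dual iterates of the previous epoch.

---

**Algorithm 1** CLEAR

1. **Initialize:** $\alpha_{0,k}=V/(NM)$ for all $k$; $z^j_0=g^j_0=0$ and $W^j_0=85B$ for all $j$
2. **for** $t=1,\dots,T$, with $\gamma_t=4/(t+3)$ and for all $j$, **do**
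3. $\quad v^j_t=(1-\gamma_t)z^j_{t-1}+\gamma_tg^j_{t-1}$
4. $\quad P^j_t=W^j_{t-1}+t\,h(v^j_t,\theta^j(\alpha_{t-1}))$
5. $\quad\beta^j_t=(P^j_t/\|P_t\|_{r/2})^{r/2-1}$ and $w^j_t=\beta^j_tv^j_t/(\chi\lambda)$
6. $\quad\alpha_t=\arg\max_{\alpha\in\mathcal A_S}\ tL(\bar w_t,\alpha)-\tau D(\alpha,\alpha_{t-1})-\tau'D(\alpha,\tilde\alpha_t)$
7. $\quad\Delta_t=\|\alpha_t-\alpha_{t-1}\|_1$ and $W^j_t=W^j_{t-1}+t\,h(v^j_t,\theta^j(\alpha_t))+24\Delta_t^2$
8. $\quad d_t=\|\alpha_t-\tilde\alpha_t\|_1$ and $n_t=\lceil Td_t^2/(S^2H)\rceil$
9. $\quad$Draw $k_1,\dots,k_{n_t}$ independently with probabilities $|\alpha_{t,k}-\tilde\alpha_{t,k}|/d_t$, shared by all kernels
10. $\quad g^j_t=\theta^j(\tilde\alpha_t)+\frac{d_t}{n_t}\sum_l\operatorname{sign}(\alpha_{t,k_l}-\tilde\alpha_{t,k_l})\,\psi^j_{k_l}$ (only the first term if $d_t=0$)
11. $\quad z^j_t=(1-\gamma_t)z^j_{t-1}+\gamma_tg^j_t$
12. **end for**
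13. $\bar w^{\rm av}=\sum_tt\,\bar w_t/A_T$
14. **return** $\hat w=\hat\eta\,\bar w^{\rm av}$, where $\hat\eta$ minimizes $f(\eta\bar w^{\rm av})$ over $\eta\ge0$

*Safeguard:* stop and return $0$ if some $P^j_t\le0$, or if the total number of draws would exceed $2809\,T$.

---

The following theorem is our main result.

**Theorem 1.** *Suppose that the feature maps have the form (2), with $\|\phi'^j(x_i)\|\le1$. Let $1\le p\le2$, $\lambda>0$, $\delta\in(0,1)$, $V\in(0,1]$ and $T\ge2$. Algorithm 1 takes $O(T\cdot NFM)$ time and $O(NFM)$ memory. With probability at least $1-\delta$,*

$$\min\{f(\hat w),V\}-f^*\ \le\ E_T(V):=C\,\frac{F^{2/q}V^2\Lambda}{\lambda}\min\Big\{\frac1T,\ \frac{r+N\Lambda}{T^2}\Big\},$$

*where $C=11232$. In particular, if $f(\bar w_0)\le V$, the better of $\bar w_0$ and $\hat w$ is within $E_T(V)$ of the optimum.*

To compare with (1), let $\bar w_0$ be the better of $0$ and the output of the first stage of OBSCURE, so that $V=\min\{1,\lambda R^2/2\}$. The error is at most $\min\{V,E_T(V)\}\le\sqrt{VE_T(V)}$. Hence it is

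$$O\Big(\min\Big\{V^2\,\frac{F^{2/q}\Lambda}{\lambda T},\ \ V\,\frac{F^{1/q}R\sqrt\Lambda}{\sqrt T}\Big\}\Big).$$

Both terms of (1) are improved, even before acceleration is used. The first term is also $O(\lambda F^{2/q}R^4\Lambda/T)$, which for fixed $R$ tends to zero with $\lambda$.

The comparison has two limits. When $V$ and $q$ are both of order one, Theorem 1 only recovers the known rates, with extra logarithms. Also, we charge every method $O(NFM)$ per step, as in [7, 18], although a stochastic gradient step is cheaper while there are few support vectors.

The form (2) is used only to bound the cost of a snapshot. For arbitrary joint feature maps of norm at most one, the same proof holds with $NM$ in place of $N$ in the epoch length, in $H$ and in $E_T$.

### 3.1. Batch p-norm MKL as a game

Theorem 1 follows from four lemmas. They concern Algorithm 1 with the safeguard removed, where we put $\beta_t=0$ if some $P_t^j\le0$. Let $\alpha^{\rm av}=\sum_tt\,\alpha_t/A_T$.

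The first lemma controls the individual kernels.

**Lemma 1.** *With probability at least $1-\delta$, for all $j$ and all $1\le t\le T$,*

$$P^j_t\ge B+\frac{t^2}{16}\|v^j_t\|^2,\qquad W^j_t\ge0,\qquad W^j_T\ge\frac{A_T}2\|\theta^j(\alpha^{\rm av})\|^2 .$$

The second controls the master. The sampling noise enters only through $B$, which is not multiplied by $r$.

**Lemma 2.** *On the event of Lemma 1,*

$$\sum_{t=1}^TtL(\bar w_t,\alpha_t)\le A_T|G(\alpha^{\rm av})|_++\kappa\Big(85B+4rS^2\Lambda+20r\sum_{t=1}^T\Delta_t^2\Big).$$

The dual player cancels the last sum. In snapshot mode it also keeps $d_t$ small, and with it the number of draws.

**Lemma 3.** *For every $u\in\mathcal A_S$,*

$$\sum_{t=1}^Tt\big(L(\bar w_t,u)-L(\bar w_t,\alpha_t)\big)\le(\tau+N\tau')S\Lambda-\frac1{2S}\sum_{t=1}^T(\tau\Delta_t^2+\tau'd_t^2).$$

Finally, the rescaling in line 14 makes up for the restriction to $\mathcal A_S$.

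**Lemma 4.** *We have $\min\{f(\hat w),V\}\le\max_{u\in\mathcal A_S}L(\bar w^{\rm av},u)$.*

### 3.2. Initialization through doubling

Theorem 1 is strongest when $V$ is close to $f^*$. Such a value can be found without any warm start. The search proceeds from below, because smaller guesses are cheaper to test. Let $T(V,\varepsilon)$ be the least $T\ge2$ with $E_T(V)\le\varepsilon V/4$. Here and in Algorithm 2, the confidence parameter is $\delta/2$.

---

**Algorithm 2** CLEAR with doubling

1. $V_0=\min\{1/2,\ 1/(32\kappa)\}$
2. **for** $V=V_0,\,2V_0,\,4V_0,\dots$ **do**
3. $\quad$**if** $V\ge1$, set $V=1$ and $\bar w_0=0$, and leave the loop
4. $\quad$Let $\bar w_0$ be the output of Algorithm 1 with $V$ and $T(V,1)$
5. $\quad$**if** $f(\bar w_0)\le V$, leave the loop
6. **end for**
7. Run Algorithm 1 with $V$ and $T(V,\varepsilon)$, and **return** the better of its output and $\bar w_0$

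---

**Theorem 2.** *Under the assumptions of Theorem 1, let $\varepsilon\in(0,1]$, $\rho=F^{2/q}f^*/\lambda$ and $\Lambda_*=\log(8FM/(\delta f^*))$. With probability at least $1-\delta$, Algorithm 2 returns $\bar w$ with $f(\bar w)\le(1+\varepsilon)f^*$ after*

$$O\bigg(1+\Lambda_*\min\bigg\{\frac\rho\varepsilon,\ \sqrt{\frac{\rho\,(N+\min\{q,1/\varepsilon\})}{\varepsilon}}\bigg\}\bigg)$$

*steps of amortized cost $O(NFM)$.*

We always have $\rho\le F^{2/q}R^2/2$. If a hyperplane $\bar u$ has zero loss, then $\rho\le F^{2/q}\|\bar u\|^2_{2,p}/2$, and $\lambda$ enters the resulting bound only through the logarithm. For $\varepsilon\ge1/N$ the term containing $q$ can be dropped, even in the accelerated regime.

## 4. A Lower Bound

We say that $\bar w$ is *supported on $T$ examples* if there is a set $J$ with $|J|\le T$ such that each $w^j$ lies in the span of $\{\phi^j(x_i,y):i\in J,\ 1\le y\le M\}$. This holds after $T$ steps of any method that starts from zero and adds one example per step, however it chooses the examples.

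**Theorem 3.** *Let $1\le p\le2$, $F\ge1$, $M\ge2$, $\lambda F^{-2/q}\le V\le1/8$ and $N\ge2T$. There is a training set of size $N$, satisfying the assumptions of Theorem 1, such that $f^*\le V$ and every $\bar w$ supported on $T$ examples has*

$$f(\bar w)-f^*\ge\min\Big\{V,\ \frac{F^{2/q}V^2}{\lambda T}\Big\}.$$

For $T\le N/2$, Algorithm 1 is in plain mode, so its output is supported on $T$ examples. If $f^*\le V$ and it is run with parameter $2V$, then with probability $1-\delta$ its error is at most $E_T(2V)$ whenever $E_T(2V)<V$. The upper and lower bounds therefore differ by a factor $O(\Lambda)$.

## 5. Conclusions and Discussion

We have shown that a $1/T$ rate for $p$-norm MKL does not require a strongly convex group norm. The curvature inside each kernel is enough, provided the kernel weights are updated from exact scores. Restricting the mass of the dual variables then makes the guarantee multiplicative, and snapshots accelerate it.

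Our results are theoretical. We have not optimized the constants and we report no experiments. We do not claim that the accelerated term is optimal. In particular, it remains open whether $p=1$ admits the rate $\kappa V^2N/T^2$ for all $T$ at this cost per step.

## References

[1] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[2] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. JMLR, 2018.

[3] Z. Allen-Zhu, Z. Liao, and Y. Yuan. Optimization algorithms for faster computational geometry. ICALP, 2016.

[4] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. NeurIPS, 2019.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] K. Clarkson, E. Hazan, and D. Woodruff. Sublinear optimization for machine learning. JACM, 2012.

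[7] A. Cotter, S. Shalev-Shwartz, and N. Srebro. The kernelized stochastic batch perceptron. ICML, 2012.

[8] B. Gärtner and M. Jaggi. Coresets for polytope distance. SoCG, 2009.

[9] E. Hazan, T. Koren, and N. Srebro. Beating SGD: learning SVMs in sublinear time. NIPS, 2011.

[10] M. Herbster and M. Warmuth. Tracking the best linear predictor. JMLR, 2001.

[11] Z. Ji, N. Srebro, and M. Telgarsky. Fast margin maximization via dual acceleration. ICML, 2021.

[12] R. Jin, S. Hoi, and T. Yang. Online multiple kernel learning: algorithms and mistake bounds. ALT, 2010.

[13] Y. Jin, L. Huang, and J. Li. SVM via saddle point optimization: new bounds and distributed algorithms. arXiv:1705.07252, 2017.

[14] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. JMLR, 2012.

[15] I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

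[16] H. Li and Z. Lin. On the complexity analysis of the primal solutions for the accelerated randomized dual coordinate ascent. arXiv:1807.00261, 2018.

[17] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[18] F. Orabona, L. Jie, and B. Caputo. Online-batch strongly convex multi kernel learning. CVPR, 2010. Extended version: Multi kernel learning with online-batch optimization, JMLR, 2012.

[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[20] A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. NIPS, 2013.

[21] S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. Math. Program., 2016.

[22] C. Song, S. Wright, and J. Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. ICML, 2021.

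[23] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. NeurIPS, 2018.

[24] T. Yang, M. Mahdavi, R. Jin, L. Zhang, and Y. Zhou. Multiple kernel learning from noisy labels by stochastic programming. ICML, 2012.

[25] E. Yazdandoost Hamedani, A. Jalilzadeh, and N. S. Aybat. Randomized primal-dual methods with adaptive step sizes. arXiv:1806.04118, 2018.

## A. Appendix

### A.1. Preliminary facts

All iterates lie in the finite-dimensional span of the data. We use three standard facts.

**(F1) Smoothness** (see [14]). For $2\le r<\infty$ and $x,\zeta\in\mathbb R^F$,

$$\|x+\zeta\|_r^2\le\|x\|_r^2+\nabla(\|x\|_r^2)\cdot\zeta+(r-1)\|\zeta\|_r^2 .$$

**(F2) Concentration.** Let $\xi$ be a sum of $n$ independent centered vectors in a Hilbert space, each of norm at most $b$, with $nb^2\le\sigma^2$. Hoeffding's lemma gives $\mathbb E e^{\xi\cdot x}\le e^{\sigma^2\|x\|^2/2}$ for all $x$. By [19, Theorem 3.5], $\Pr(\|\xi\|\ge a)\le2e^{-a^2/(2\sigma^2)}$. Hence

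$$\mathbb Ee^{\|\xi\|^2/(4\sigma^2)}\le1+\int_1^\infty2u^{-2}\,du=3 .$$

**(F3) Entropy.** The divergence $D$ is convex in its second argument. For positive $\alpha,\alpha'\in\mathcal A_S$ we have $D(\alpha,\alpha')\ge\|\alpha-\alpha'\|_1^2/(2S)$. Indeed, by Cauchy–Schwarz, the Hessian of the negative entropy satisfies $\sum_kx_k^2/\alpha_k\ge\|x\|_1^2/S$ on $\mathcal A_S$.

### A.2. Proof of Theorem 1

*Accuracy.* We work on the event of Lemma 1, with the safeguard removed. Let $\Phi=\max_{u\in\mathcal A_S}L(\bar w^{\rm av},u)$. Add Lemmas 2 and 3, and use the convexity of $L(\cdot,u)$. Since $\tau/(2S)=20\kappa r$, the terms in $\Delta_t^2$ cancel:

$$A_T\big(\Phi-|G(\alpha^{\rm av})|_+\big)+\frac{\tau'}{2S}\sum_td_t^2\le\kappa(85B+44rS^2\Lambda)+N\tau'S\Lambda\le1404\,\kappa S^2H\Lambda.\tag{4}$$

The last step uses $85B=1360S^2H\Lambda$, together with $r\le H$ in plain mode and $r+N\Lambda=H$ in snapshot mode.

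By (3), $|G(\alpha^{\rm av})|_+\le f^*$. Since $A_T\ge T^2/2$ and $S=2V$, we get $\Phi\le f^*+E_T(V)$. Lemma 4 gives the stated bound.

*The safeguard is inactive on this event.* Lemma 1 gives $P^j_t>0$. In plain mode $0<d_t\le S$, so $n_t=1$.

In snapshot mode, taking $u=0$ and $u=\alpha^{\rm av}$ shows that $\Phi\ge|G(\alpha^{\rm av})|_+$. Then (4) gives $\sum_td_t^2\le2808S^2H$, and so

$$\sum_tn_t\le T+\frac{T}{S^2H}\sum_td_t^2\le2809\,T.$$

*Cost.* We store each vector $x$ in the space of kernel $j$ as two arrays: its coefficients on $\{\psi^j_k\}$ and its scores $x\cdot\psi^j_k$. A linear combination, a norm $\|x\|$ or a product $x\cdot\theta^j(\alpha)$ then costs $O(NM)$. Computing the scores of a drawn vector $\psi^j_k$ also costs $O(NM)$, and the safeguard allows $O(T)$ draws.

Line 6 minimizes $D(\alpha,\omega)$ over $\mathcal A_S$, where

$$\log\omega_k=\frac{\tau\log\alpha_{t-1,k}+\tau'\log\tilde\alpha_{t,k}+t(1-\bar w_t\cdot\bar\psi_k)}{\tau+\tau'} .$$

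Write $\omega_i=\sum_y\omega_{iy}$. The KKT conditions give

$$\alpha_{t,iy}=\omega_{iy}\min\{\nu,\ 1/(N\omega_i)\}>0,$$

where $\nu$ is the largest number in $(0,1]$ with $\sum_i\min\{\nu\omega_i,1/N\}\le S$. A median search over the $N$ breakpoints finds $\nu$ in time $O(N)$, as in [10]. Line 14 is a convex piecewise quadratic problem with at most $N$ breakpoints, and is solved in the same way.

By (2), the scores of a snapshot $\theta^j(\tilde\alpha_t)$ come from multiplying the $N\times N$ kernel matrix by an $N\times M$ matrix. This can be done one row at a time, in total time $O(N^2M)$. In snapshot mode $T>N$, so there are at most $2T/N$ snapshots. Summing over the kernels gives the stated time and memory. ∎

### A.3. Proof of Lemma 1

Fix $j$ and drop it from the notation. Put

$$\theta_t=\theta(\alpha_t),\qquad \xi_t=g_t-\theta_t,\qquad \sigma^2=16S^2H/T,$$

so that $B=T\sigma^2\Lambda$.

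*Step 1: the noise.* The draws before step $t$ determine $v_t$, $\alpha_t$, $\tilde\alpha_t$ and $n_t$. Given those draws, $\xi_t$ is zero if $d_t=0$. Otherwise it is a sum of $n_t$ independent centered vectors of norm at most $4d_t/n_t$. Since $16d_t^2/n_t\le\sigma^2$, (F2) applies conditionally.

Thus $\mathbb E\exp\big(\sum_{t=1}^T\|\xi_t\|^2/(4\sigma^2)\big)\le3^T$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,

$$\sum_{t=1}^T\|\xi_t\|^2\le4\sigma^2(T\log3+\Lambda)\le3.6B,$$

where we used $T\ge2$ and $\Lambda\ge\log16$. Also $\|\xi_0\|^2=\|\theta_0\|^2\le S^2\le B/80$. Therefore

$$\sum_{t=0}^T\|\xi_t\|^2\le4B.\tag{5}$$

*Step 2: a bound uniform in the comparator.* Let $Q_0=0$ and

$$Q_t(v)=\sum_{s=1}^ts\Big(\xi_s\cdot(v_s-v)-\tfrac18\|v-v_s\|^2\Big).$$

Let $u_t$ maximize $Q_{t-1}(v)-\frac t8\|v-v_t\|^2$. This function is a quadratic with leading part $-\frac{A_t}8\|v\|^2$, and it is determined before the draws of step $t$. Set

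$$X_t=t\Big(\xi_t\cdot(v_t-u_t)-\tfrac18\|v_t-u_t\|^2\Big).$$

For every $v$,

$$Q_t(v)=Q_{t-1}(u_t)+X_t+t\,\xi_t\cdot(u_t-v)-\tfrac{A_t}8\|v-u_t\|^2\le\sup Q_{t-1}+X_t+4\|\xi_t\|^2,$$

because $2t^2/A_t\le4$.

Let $\mu=1/(4T\sigma^2)$. By (F2), $e^{\mu X_t}$ has conditional expectation at most one. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\Lambda}$ all partial sums of the $X_t$ are at most $\Lambda/\mu=4B$. Together with (5), this gives

$$Q_t(v)\le20B\quad\text{for all }t\le T\text{ and all }v.\tag{6}$$

Since $2Fe^{-\Lambda}\le\delta$, (5) and (6) hold for all kernels with probability at least $1-\delta$. The rest of the proof is deterministic.

*Step 3: the gain.* Let $c_t=t(t-1)/4$ and $b_t=c_t+t=t(t+3)/4$. Then $\gamma_t=t/b_t$ and $b_t=c_{t+1}+t/2$. For any $g$, completing the square in $v$ gives

$$t\,h(v,g)-\frac{c_t}2\|v-z_{t-1}\|^2=\text{const}-\frac{b_t}2\big\|v-(1-\gamma_t)z_{t-1}-\gamma_tg\big\|^2.\tag{7}$$

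Let $e_t=g_t-g_{t-1}$, so that $z_t-v_t=\gamma_te_t$. Apply (7) with $g=g_t$ at the points $v$ and $v_t$, and subtract:

$$t\big(h(v,g_t)-h(v_t,g_t)\big)\le\frac{c_t}2\|v-z_{t-1}\|^2-\frac{b_t}2\|v-z_t\|^2+\frac{b_t}2\gamma_t^2\|e_t\|^2 .$$

Split $b_t/2=c_{t+1}/2+t/4$ in the middle term, and use

$$\|v-z_t\|^2\ge\tfrac12\|v-v_t\|^2-\gamma_t^2\|e_t\|^2,\qquad \gamma_t^2\Big(\frac{b_t}2+\frac t4\Big)=\frac{2t(t+5)}{(t+3)^2}\le2 .$$

Substituting $g_t=\theta_t+\xi_t$, we obtain

$$\begin{aligned}t\big(h(v,\theta_t)-h(v_t,\theta_t)\big)\le{}&\frac{c_t}2\|v-z_{t-1}\|^2-\frac{c_{t+1}}2\|v-z_t\|^2\\&+2\|e_t\|^2+Q_t(v)-Q_{t-1}(v).\end{aligned}$$

Moreover $2\|e_t\|^2\le24\Delta_t^2+6\|\xi_t\|^2+6\|\xi_{t-1}\|^2$. We sum over the steps, using $c_1=0$. The terms in $\|\xi\|^2$ contribute at most $48B$ by (5), and $Q_t$ contributes at most $20B$ by (6). Since $W_0=85B$, for all $v$ and all $0\le t\le T$,

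$$W_t\ge17B+\sum_{s=1}^ts\,h(v,\theta_s)+\frac{c_{t+1}}2\|v-z_t\|^2.\tag{8}$$

Taking $v=0$ gives $W_t\ge0$. Taking $t=T$ and $v=\theta(\alpha^{\rm av})$ gives the bound on $W_T$.

*Step 4: the predicted gain.* Apply (7) with $g=g_{t-1}$ at the points $v_t$ and $0$:

$$t\,h(v_t,g_{t-1})\ge\frac{b_t}2\|v_t\|^2-\frac{c_t}2\|z_{t-1}\|^2 .$$

Add (8) at time $t-1$ with $v=0$, and use $b_t\ge t^2/4$:

$$P_t\ge17B+\frac{t^2}8\|v_t\|^2-t\|v_t\|\,\|\xi_{t-1}\|\ge17B+\frac{t^2}{16}\|v_t\|^2-4\|\xi_{t-1}\|^2 .$$

By (5), $4\|\xi_{t-1}\|^2\le16B$, which proves the first claim. ∎

### A.4. Proof of Lemma 2

Write $h^j_t=h(v^j_t,\theta^j(\alpha_t))$. By Hölder's inequality, $\beta_t\cdot y\le\|y\|_{r/2}$ for all $y\in\mathbb R^F$, with equality at $y=P_t$.

*Step 1: the potential.* Fix $t$ and put

$$x_j=\sqrt{P^j_t},\qquad\zeta_j=\frac{t\,v^j_t\cdot\theta^j(\alpha_t-\alpha_{t-1})}{2x_j}.$$

Lemma 1 gives $t\|v_t^j\|\le4x_j$, so $|\zeta_j|\le4\Delta_t$. By construction, $x_j^2+2x_j\zeta_j=W^j_{t-1}+th^j_t$. Hence

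$$0\le W^j_t\le(x_j+\zeta_j)^2+24\Delta_t^2.$$

We have $\|x\|_r^2=\sum_j\beta^j_tx_j^2$, and the gradient of $\|\cdot\|_r^2$ at $x$ has coordinates $2\beta_t^jx_j$. The triangle inequality and (F1) give

$$\begin{aligned}\|W_t\|_{r/2}&\le\|x+\zeta\|_r^2+24F^{2/r}\Delta_t^2\\&\le\beta_t\cdot(W_{t-1}+th_t)+\big(16(r-1)+24\big)F^{2/r}\Delta_t^2\\&\le\|W_{t-1}\|_{r/2}+t\,\beta_t\cdot h_t+20rF^{2/r}\Delta_t^2 .\end{aligned}$$

Sum over $t$. By Lemma 1 and $r\le q$, we have $\|W_T\|_{r/2}\ge\frac{A_T}2\|\bar\theta(\alpha^{\rm av})\|^2_{2,q}$. Therefore

$$\sum_tt\,\beta_t\cdot h_t\ge\frac{A_T}2\|\bar\theta(\alpha^{\rm av})\|_{2,q}^2-F^{2/r}\Big(85B+20r\sum_t\Delta_t^2\Big).\tag{9}$$

*Step 2: the regularizer.* If $\|\bar\theta\|_{2,q}\le1$, then $\sum_j\beta^j_t\|\theta^j\|^2\le\|\bar\theta\|_{2,r}^2\le\chi$. By Cauchy–Schwarz,

$$\chi\lambda\,\bar w_t\cdot\bar\theta\le\Big(\chi\sum_j\beta^j_t\|v^j_t\|^2\Big)^{1/2}.$$

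Maximizing over $\bar\theta$ gives $\lambda\|\bar w_t\|^2_{2,p}\le\sum_j\beta_t^j\|v_t^j\|^2/(\chi\lambda)$. It follows that

$$L(\bar w_t,\alpha_t)\le\|\alpha_t\|_1-\frac{\beta_t\cdot h_t}{\chi\lambda}.$$

Let $a=\|\alpha^{\rm av}\|_1\le S$ and $Y=\|\bar\theta(\alpha^{\rm av})\|^2_{2,q}/(2\lambda)\le2\kappa S^2$. Since $F^{2/r}/(\chi\lambda)=\kappa$, (9) yields

$$\sum_ttL(\bar w_t,\alpha_t)\le A_T\Big(a-\frac Y\chi\Big)+\kappa\Big(85B+20r\sum_t\Delta_t^2\Big).$$

*Step 3: the change of exponent.* Write $G=G(\alpha^{\rm av})=a-Y$. Then

$$a-\frac Y\chi=G+\Big(1-\frac1\chi\Big)Y=\frac G\chi+\Big(1-\frac1\chi\Big)a\le|G|_++\min\{2\kappa S^2,S\}\log\chi .$$

If $r=q$, the last term is zero. Otherwise $r^2\ge T^2/(1+\kappa V)$, and we use

$$\log\chi\le\frac{2\Lambda}r,\qquad A_T\le\frac{3T^2}4,\qquad\min\{2\kappa S^2,S\}=\kappa S^2\min\Big\{2,\frac1{2\kappa V}\Big\}\le\frac{2.5\,\kappa S^2}{1+\kappa V}.$$

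The product of these three bounds is at most $4\kappa rS^2\Lambda$. ∎

### A.5. Proof of Lemma 3

The negative of the objective in line 6 has Bregman divergence $(\tau+\tau')D$. The optimality of $\alpha_t$ therefore gives

$$\begin{aligned}t\big(L(\bar w_t,u)-L(\bar w_t,\alpha_t)\big)\le{}&\tau\big(D(u,\alpha_{t-1})-D(u,\alpha_t)-D(\alpha_t,\alpha_{t-1})\big)\\&+\tau'\big(D(u,\tilde\alpha_t)-D(u,\alpha_t)-D(\alpha_t,\tilde\alpha_t)\big).\end{aligned}$$

Sum over $t$. The differences $D(u,\alpha_{t-1})-D(u,\alpha_t)$ telescope to at most $D(u,\alpha_0)$.

In snapshot mode, consider any epoch after the first. By convexity, the sum of $D(u,\tilde\alpha_t)$ over this epoch is at most the sum of $D(u,\alpha_t)$ over the preceding one. Hence

$$\sum_t\big(D(u,\tilde\alpha_t)-D(u,\alpha_t)\big)\le N\,D(u,\alpha_0).$$

The remaining terms are bounded by (F3). Finally, $u_k\le1/N$ and $\|\alpha_0\|_1\le V$ give

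$$D(u,\alpha_0)\le S\log(M/V)+V\le S\Lambda .\qquad∎$$

### A.6. Proof of Lemma 4

The function $L(\eta\bar w^{\rm av},\alpha)$ is convex and differentiable in $\eta$, and affine in $\alpha$ on the polytope $\mathcal A$. Its maximum over $\mathcal A$ is $f(\eta\bar w^{\rm av})$. The optimality condition for $\hat\eta$ thus provides $\hat\alpha\in\mathcal A$ such that $L(\hat w,\hat\alpha)=f(\hat w)$ and $\hat\eta$ minimizes $L(\eta\bar w^{\rm av},\hat\alpha)$ over $\eta\ge0$. In particular, $L(\bar w^{\rm av},\hat\alpha)\ge f(\hat w)$.

At this minimum, $\hat\eta$ times the derivative in $\eta$ is zero. This reads $\lambda\|\hat w\|_{2,p}^2=\hat w\cdot\bar\theta(\hat\alpha)$, and so

$$\|\hat\alpha\|_1=f(\hat w)+\tfrac\lambda2\|\hat w\|^2_{2,p}\le2f(\hat w).$$

Let $\pi=\min\{1,V/f(\hat w)\}$. Then $\pi\hat\alpha\in\mathcal A_S$. Since the regularizer is nonnegative,

$$L(\bar w^{\rm av},\pi\hat\alpha)\ge\pi L(\bar w^{\rm av},\hat\alpha)\ge\min\{f(\hat w),V\}.\qquad∎$$

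### A.7. Proof of Theorem 2

*Accuracy.* If $\|\bar w\|_{2,p}\le1/(4F^{1/q})$, every loss is at least $1/2$. Otherwise the regularizer is at least $1/(32\kappa)$. Hence $V_0\le f^*$.

Let $V_i=2^iV_0$, and let $K$ be the first index with $V_K\ge2f^*$. Then $V_K<4f^*$. Suppose that the loop reaches $V_K$ and that $V_K<1$. By Theorem 1, with probability at least $1-\delta/2$,

$$\min\{f(\bar w_0),V_K\}\le f^*+V_K/4<V_K,$$

and the loop ends. So with probability at least $1-\delta/2$, the loop ends by index $K$, with $f^*\le f(\bar w_0)\le V<4f^*$. With conditional probability at least $1-\delta/2$, the last run then has error at most $\varepsilon V/4\le\varepsilon f^*$.

*Number of steps.* Since $r\le\min\{q,\ 2+T/\sqrt{\kappa V}\}$, the definition of $E_T$ gives

$$T(V,\varepsilon)=O\bigg(1+\log\frac{16FM}{\delta V}\cdot\min\bigg\{\frac{\kappa V}\varepsilon,\ \sqrt{\frac{\kappa V(N+\min\{q,1/\varepsilon\})}\varepsilon}\bigg\}\bigg).$$

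This bounds the last run, because $f^*\le V<4f^*$.

For the run with $V_{K-i}$, the logarithm is at most $\Lambda_*+i\log2$, and the minimum is at most $2^{-i/2}$ times its value at $V_K$. These terms form a convergent series, whose sum has the claimed order.

It remains to count the runs, each of which adds $O(1)$ steps. If $V_0=1/2$, the loop makes at most one run. Otherwise $\rho\ge1/32$ and $2^K<128\rho$, so $K+1=O(\min\{\rho,\sqrt\rho\})$. This is also within the claimed bound. ∎

### A.8. Proof of Theorem 3

Let $\lambda'=\frac{M-1}{M\kappa}$ and $a^2=\lambda'/(2V)\le1/2$. Take orthonormal vectors $o_0,\dots,o_N$. Give every example the label $1$, and for every kernel $j$ set

$$\phi'^j(x_i)=x_i=a\,o_0+\sqrt{1-a^2}\,o_i .$$

Denote by $w^j_y$ the block of $w^j$ for class $y$.

*A good solution.* Take $w^j_1=\frac{M-1}{MFa}o_0$, and $w^j_y=-\frac1{MFa}o_0$ for $y\ge2$. All margins equal one, so there is no loss. The regularizer equals $\lambda'/(2a^2)=V$. Hence $f^*\le V$.

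*Sparse solutions.* Let $\bar w$ be supported on $J$, with $|J|\le T$. Put

$$u=\sum_j\Big(w^j_1-\frac1{M-1}\sum_{y\ge2}w^j_y\Big)=\sum_{i\in J}\pi_ix_i$$

for suitable real $\pi_i$. The Cauchy–Schwarz and Hölder inequalities give $\|u\|^2\le\frac M{M-1}F^{2/q}\|\bar w\|^2_{2,p}$. The regularizer is therefore at least $\lambda'\|u\|^2/2$.

The loss on $x_i$ is at least $|1-u\cdot x_i|_+$, because the smallest margin is at most the mean margin. At least $N/2$ examples lie outside $J$, and all of them have $u\cdot x_i=m$, where $m=a^2\sum_i\pi_i$. Moreover,

$$\|u\|^2=a^2\Big(\sum_i\pi_i\Big)^2+(1-a^2)\sum_i\pi_i^2\ge\frac{m^2}{a^2}\Big(1+\frac{1-a^2}{a^2T}\Big)\ge\frac{m^2}{a^2}\Big(1+\frac{\kappa V}T\Big).$$

With $\vartheta=\min\{1,\kappa V/T\}$, it follows that

$$f(\bar w)\ge V(1+\vartheta)\,m^2+\tfrac12|1-m|_+ .$$

Since $V(1+\vartheta)\le1/4$, the right side is minimized at $m=1$. Therefore $f(\bar w)-f^*\ge V\vartheta$, which is the claim. ∎
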